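\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LipT}{\mathrm{Lip}_T}
\newcommand{\LipC}{\mathrm{Lip}_C}

\begin{document}

\title{The Complexity of the Spectral Norm of Convolutional Layers:\\ A Sharp Threshold for Zero Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the spectral norm of a convolutional layer can be computed at a cost polylogarithmic in the image size. For $n\times n$ images and zero padding, Fourier analysis gives a certified upper bound with relative error $O(n^{-2})$. We prove that the exponent $2$ is optimal unless $\mathrm{P}=\mathrm{PSPACE}$: for every $\delta>0$, deciding whether a layer is $1$-Lipschitz up to an error $n^{-2-\delta}$ is PSPACE-complete, even for $3\times3$ filters with a fixed number of channels. We also separate the two paddings. For single-channel filters of fixed size and inverse polynomial error, the problem is NP-complete with circular padding and PSPACE-complete with zero padding. The proofs treat zero padding as a \emph{conservation law} between the frequencies of a circular layer.
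\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{convolutional} layer is a very large matrix with a very short description. Its dimension grows with the number of pixels, while its filter does not. The spectral norm of this matrix is the Lipschitz constant of the layer. It enters generalization bounds \cite{bartlett}, the stabilization of training \cite{miyato} and certificates of adversarial robustness \cite{tsuzuku}.

Methods for computing this norm fall into two groups. Some converge to the true value, but their cost is polynomial in the image size $n$. Others work on the filter alone, but return only a bound. The work of Delattre, Barth\'elemy and Allauzen \cite{delattre24} pursues a method that is at once precise, certified and cheap for large $n$. It does so by relating zero padding, which is the common choice in networks, to circular padding, which the Fourier transform block-diagonalizes. It is natural to ask how far this program can go. Since the two paddings differ only along the border of the image, one may hope that a cheap boundary correction recovers the true norm.

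In this article, we show that no such correction exists in general, unless $\mathrm{P}=\mathrm{PSPACE}$, and we find the exponent at which the obstruction appears. Ignoring the border gives a relative error $O(n^{-2})$ in time polynomial in $\log n$, see Section~\ref{sec:upper}. Our main result, Theorem~\ref{thm:main}, is that reaching $n^{-2-\delta}$ is PSPACE-complete for every $\delta>0$, already for one linear $3\times3$ layer with a fixed number of channels. At that accuracy, $1$-Lipschitz layers do not even have short certificates in general, unless $\mathrm{NP}=\mathrm{PSPACE}$.

The mechanism is described in Section~\ref{sec:flow}. The dominant frequencies of the circular layer are the edges of a bipartite graph, and the norm of the zero-padded layer detects whether this graph has a cycle. Section~\ref{sec:hard} contains the main theorem, the classification of both paddings for a single channel, and a consequence for elliptic systems with constant coefficients.

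\section{Related Work}

For circular padding, \cite{sedghi} reduces the singular values of a layer to those of $n^2$ small matrices, and \cite{delattre23} bounds their norms by \emph{Gram iteration}, that is, by repeated squaring. For zero padding, power iteration \cite{miyato,ryu} applies the layer to full images and gives lower bounds. Upper bounds whose cost is independent of $n$ are given in \cite{araujo,singla,yi,grishina}. The work of \cite{delattre24} runs Gram iteration directly on the filter. It also bounds the zero-padded norm by circular quantities, with a correction factor $1+O(k/n)$ for kernel size $k$. These works give algorithms. To our knowledge, no complexity lower bound was known for a single linear convolutional layer. The NP-hardness of Lipschitz constants in \cite{virmaux} comes from ReLU activations.

In Toeplitz theory, the $O(n^{-2})$ convergence of norms of banded matrices is classical \cite{bg}, as is the embedding of a Toeplitz matrix in a circulant one, used for two levels in \cite{khalil}. With one spatial dimension, the characteristic polynomial of a banded block Toeplitz matrix can be evaluated with a number of block operations logarithmic in $n$ \cite{binipan}.

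The closest hardness results concern richer families of matrices. Estimating an extreme eigenvalue is PSPACE-complete for sparse matrices whose entries are computed by a program, and for local Hamiltonians at exponential precision \cite{fl}. Translation-invariant many-body problems are hard as well \cite{gi}, but their state space is exponential in the number of sites, whereas ours is linear. Cycle problems on finite periodic graphs are PSPACE-complete when edges can be exponentially long, and polynomial when their lengths are bounded \cite{wanke}. A $3\times3$ filter only couples neighboring pixels, so we build our graph in the frequency domain instead. We use the standard tableau encoding of Turing machines, Conway's idea of computing with maps that are affine on residue classes \cite{conway}, Savitch's recursion \cite{savitch}, and the theorem of Manders and Adleman on quadratic congruences \cite{ma}.

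\section{Background on convolutional layers}

\subsection{Notations}

We write $\sigma_1$ for the largest singular value, $\lambda_{\min}$ for the smallest eigenvalue of a Hermitian matrix, and $\norm{\cdot}$ for the Euclidean norm of a vector or array. A filter $K$ has kernel size $k=2r+1\ge3$ and taps $K_{ij}\in\mathbb{Q}^{\cout\times\cin}$, $|i|,|j|\le r$. Its total bit length is $|K|$. The stride is $1$.

\subsection{Toeplitz and circular convolutional layers}

The zero-padded layer $T_n$ acts on an $n\times n$ image $x$ by
\[
(T_nx)(s,t)=\sum_{|i|,|j|\le r}K_{ij}\,x(s-i,t-j),\qquad 1\le s,t\le n,
\]
where $x$ is extended by zero. The circular layer $C_n$ is given by the same formula with indices modulo $n$. The spectral density matrix, or \emph{symbol}, is $E(z_1,z_2)=\sum K_{ij}z_1^iz_2^j$ for $|z_1|=|z_2|=1$. We say that it has degree $r$, and we write $T_n(E)$ and $C_n(E)$ when the symbol varies. The norm of the convolution on the infinite plane is $\norm{E}_\infty=\max\sigma_1(E(z_1,z_2))$.

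For a period $N$, let $\omega=e^{2\pi\ci/N}$ and $I_N=\Zbb\cap(-N/2,N/2]$. The unitary Fourier transform is
\[
\hat x(u,v)=\frac1N\sum_{s,t}x(s,t)\,\omega^{us+vt},\qquad u,v\in I_N .
\]
It turns $C_N(E)$ into multiplication by $E(\omega^u,\omega^v)$. If $N\ge n+r$, then $T_n$ is a submatrix of $C_N$. For a Hermitian symbol $H$ of degree $r$, this gives
\begin{equation}\label{eq:embed}
\langle x,T_n(H)x\rangle=\sum_{u,v\in I_N}\hat x(u,v)^*\,H(\omega^u,\omega^v)\,\hat x(u,v).
\end{equation}

\subsection{The certification problem}

\begin{defn}
Let $\eta=\eta(n)\in(0,1)$. An instance of $\LipT(\eta)$ is a filter $K$ and an integer $n\ge2$ written in binary. The task is to distinguish $\sigma_1(T_n)\ge1+\eta$ (yes) from $\sigma_1(T_n)\le1-\eta$ (no), given that one of them holds. The problem $\LipC(\eta)$ is the same with $C_n$.
\end{defn}

Any estimator with relative error $\eta/2$ solves this problem. Polynomial time means time $\poly(|K|,\log n)$, which formalizes a cost that scales with the filter rather than with the image. All reductions are polynomial-time many-one reductions. Proofs are given in the Appendix.

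\section{Upper bounds by Fourier analysis and Gram iteration}\label{sec:upper}

The two results of this section rest on known techniques. We include them because they match our lower bounds. The first is a multichannel form of the classical estimate in \cite{bg}.

\begin{thm}[Accuracy of the Fourier bound]\label{thm:easy}
For $n\ge k$ and $m=\lfloor n/r\rfloor$,
\[
\cos^2\Big(\frac{\pi}{m+1}\Big)\norm{E}_\infty\le\sigma_1(T_n)\le\norm{E}_\infty .
\]
An upper bound on $\sigma_1(T_n)$ with relative error $O(k^2/n^2)$ can be computed in time $\poly(|K|,\log n)$.
\end{thm}

For higher accuracy, Gram iteration can be applied to $T_n$ itself, recomputing entries instead of storing them.

\begin{thm}[Membership]\label{thm:member}
For every constant $\kappa>0$, $\LipT(n^{-\kappa})$ is in $\mathrm{PSPACE}$ and $\LipC(n^{-\kappa})$ is in $\mathrm{NP}$.
\end{thm}

\section{Zero padding as a conservation law between frequencies}\label{sec:flow}

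\subsection{Balanced arrays and cycles}

We call an array $X(u,v)$ \emph{balanced} if all its row sums and column sums vanish. Take $k=3$ and $N=n+1$. An $N$-periodic image comes from an $n\times n$ image exactly when it vanishes on the lines $s=0$ and $t=0$. By Fourier inversion, this says that $\hat x$ is balanced in every channel. Thus $T_n(H)$ is the circular form \eqref{eq:embed} restricted to balanced arrays.

We view a set $Z\subset\Zbb^2$ as a bipartite graph on two copies of $\Zbb$, in which the point $(u,v)$ is an edge from $u$ to $v$. A balanced array supported on $Z$ is a flow that is conserved at each vertex. Alternating signs along a cycle give such a flow, while a finite forest carries only the zero flow. The next theorem shows that this distinction is hard for curves of fixed degree.

\begin{thm}[Computation on a curve]\label{thm:curve}
Let $\mathcal L$ be a language decidable in linear space. There are a constant $\nu$ and a polynomial-time map sending a word $w$ to an integer $R=2^{O(|w|)}$ and a polynomial $P=\sum_{i,j=0}^{\nu}p_{ij}u^iv^j\in\Zbb[u,v]$, such that, with $Z=\{(u,v)\in\Zbb^2:P(u,v)=0\}$:
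\begin{itemize}
\item $\sum|p_{ij}|\le R$, $P(-u,-v)=P(u,v)$, and each row and each column contains at most $\nu$ points of $Z$;
\item if $w\in\mathcal L$, then $Z$ has a cycle whose points satisfy $2\nu<u,v\le R$;
\item if $w\notin\mathcal L$, then $Z$ is a forest.
\end{itemize}
\end{thm}

\subsection{An inequality for forests}

A symbol can only imitate $P$ at low frequencies, and it penalizes mass outside $Z$ without forbidding it. We therefore need a stable form of the absence of flows. Let $\rho(u,v)=1+u^2+v^2$ and $\norm{X}_\rho^2=\sum\rho|X|^2$.

\begin{thm}[Forest inequality]\label{thm:forest}
Let $Z\subset\Zbb^2$ be a forest with at most $\nu\ge1$ points in each row and each column. Let $M\ge1$ be an integer and $J=(1152\,\nu M^2)^2$. Every balanced $X:\Zbb^2\to\Cbb$ with $\norm{X}_\rho<\infty$ satisfies
\[
M\norm{X}^2\le\norm{X}_\rho^2+J^3\sum_{(u,v)\in[-J,J]^2\setminus Z}|X(u,v)|^2 .
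\]
\end{thm}

The constants are polynomial in $M$ and do not involve the period $N$. This lets us take the image much larger than the encoded computation, which is how we reach the exponent $2$.

\section{Hardness of the spectral norm}\label{sec:hard}

\subsection{The threshold for zero padding}

\begin{thm}[Main result]\label{thm:main}
There is an absolute constant $c_0$ such that, for every $\delta\in(0,1)$, the problem $\LipT(n^{-2-\delta})$ is $\mathrm{PSPACE}$-complete, even for $3\times3$ filters with $\cin=\cout=c_0$, weights of $O(\log n)$ bits, and $T_n$ symmetric. The same holds for the wider gap $\eta=n^{-2}\,2^{-(\log_2n)^\delta}$.
\end{thm}

To evaluate $P$ with a $3\times3$ kernel, one would like to store the arrays $u^iv^jX$ in separate channels. However, zero padding forces every channel to be balanced, and these arrays are not. We store their excess in auxiliary channels confined to the two adjacent frequencies $0$ and $1$. The confining penalty has degree one. It is negative between these two frequencies, where the circular layer has no sample, and nonnegative at every sample.

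\begin{corol}\label{cor:main}
Fix $\delta\in(0,1)$ and consider zero-padded $3\times3$ layers.
\begin{enumerate}
\item If $\sigma_1(T_n)$ can be estimated with relative error $n^{-2-\delta}$ in time $\poly(|K|,\log n)$, then $\mathrm{P}=\mathrm{PSPACE}$.
\item If this can be done in time $n^{o(1)}\poly(|K|)$, then every language decidable in linear space is decidable in time $2^{o(|w|)}$.
\item Suppose that a verifier running in time $\poly(|K|,\log n)$ accepts some certificate whenever $\sigma_1(T_n)\le1-n^{-2-\delta}$, and none when $\sigma_1(T_n)>1$. Then $\mathrm{NP}=\mathrm{PSPACE}$.
\end{enumerate}
\end{corol}

Since the hard layers are symmetric, it is also PSPACE-hard to decide whether the recurrent layer $x\mapsto T_nx$ is stable.

\subsection{Circular and zero paddings with a single channel}

Channels are not the source of the hardness, and the two paddings already differ for scalar filters.

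\begin{thm}[Zero padding]\label{thm:scalar}
There are absolute constants $k_0$ and $\kappa_0$ such that $\LipT(n^{-\kappa_0})$ is $\mathrm{PSPACE}$-complete for $k_0\times k_0$ filters with $\cin=\cout=1$.
\end{thm}

\begin{thm}[Circular padding]\label{thm:circ}
There is an absolute constant $\kappa_1$ such that $\LipC(n^{-\kappa_1})$ is $\mathrm{NP}$-complete for $9\times9$ filters with $\cin=\cout=1$.
\end{thm}

Hence, at this accuracy, no polynomial-time transformation replaces a zero-padded layer by an equivalent circular one, unless $\mathrm{NP}=\mathrm{PSPACE}$. This holds even if the transformation may change the filter, the number of channels and the image size.

\subsection{The continuous limit}

The proof of Theorem~\ref{thm:main} is uniform in $n$, and it applies to differential operators as well.

\begin{corol}\label{cor:pde}
Let the input be a symmetric matrix polynomial $H(u,v)$ of total degree two, with integer coefficients and positive definite principal part. For some fixed matrix size, it is $\mathrm{PSPACE}$-hard to decide whether the first Dirichlet eigenvalue of $H(-\ci\partial_1,-\ci\partial_2)$ on $(0,2\pi)^2$ is at most $-1$ or at least $1$.
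\end{corol}

\section{Conclusion}

We located the accuracy at which the spectral norm of a zero-padded layer stops being computable at polylogarithmic cost. The Fourier bound reaches $O(n^{-2})$, and any polynomial improvement is PSPACE-complete. We also showed that, for a single channel, passing from circular to zero padding takes the problem from NP-complete to PSPACE-complete.

These are worst-case results. The constants $c_0$ and $k_0$ are large, and the hard weights depend on $n$, so the theorems do not exclude better estimates for generic or trained filters. Two questions remain open here: the threshold exponent for a single channel, and whether an error $1/(mn^2)$ can be reached for every $3\times3$ filter in time $\poly(m,|K|,\log n)$.

\appendix

\subsection{Proof of Theorem~\ref{thm:easy}}

\begin{proof}
The upper bound holds because $T_n$ is a submatrix of the convolution on the plane. Grouping $r\times r$ pixels into one gives a $3\times3$ filter with the same norm on the plane, whose layer of size $m$ is a submatrix of $T_n$. We may thus assume $r=1$ and $n=m\ge2$.

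The unit vector $\phi(s)\propto\sin(\pi s/(m+1))$ satisfies $\sum_s\phi(s)\phi(s+1)=\tau:=\cos(\pi/(m+1))$. Compressing $T_m$ on both sides to the spatial profile $\phi(s)\phi(t)z_1^{-s}z_2^{-t}$ gives the matrix
\[
\tilde E(z_1,z_2)=\sum\tau^{|i|+|j|}K_{ij}z_1^iz_2^j ,
\]
so $\norm{\tilde E}_\infty\le\sigma_1(T_m)$. With $\lambda_{\pm1}=(1\pm1/\tau)/2$, comparing coefficients gives
\[
E(z_1,z_2)=\sum_{\epsilon,\epsilon'=\pm1}\lambda_\epsilon\lambda_{\epsilon'}\tilde E(\epsilon z_1,\epsilon'z_2).
\]
The lower bound follows from $|\lambda_1|+|\lambda_{-1}|=1/\tau$.

For rational $\lambda>0$, we have $\norm{E}_\infty\le\lambda$ if and only if all coefficients of $y\mapsto\det((y+\lambda^2)I-E^*E)$ are nonnegative on the torus. These coefficients are polynomials in four real variables, computable in polynomial time by interpolation. Sentences over the reals with a fixed number of variables are decidable in polynomial time \cite{renegar}. Finally, $\norm{E}_\infty$ lies between $1$ and $k^2\sqrt{\cin\cout}$ times the largest absolute weight. Bisection therefore gives an upper bound on $\norm{E}_\infty$ with relative error $n^{-2}$ in polynomial time.
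\end{proof}

\subsection{Proof of Theorem~\ref{thm:member}}

\begin{proof}
For $C_n$, guess a frequency $(u,v)$ and compute $\sigma_1(E(\omega^u,\omega^v))$ within $\eta/2$, with $N=n$.

For $T_n$, let $D=\cin n^2$, $W_1=T_n^\top T_n$ and $W_{t+1}=W_t^2$. Choose $t_*=O(\log(1/\eta)+\log D)$ with $(1+\eta)^{2^{t_*}}\ge4D$. In a no instance, all entries of all $W_t$ have modulus at most $1$. In a yes instance, some entry of $W_{t_*}$ has modulus at least $4$.

Compute the iterates rounded to $b$ fractional bits. For $t=1,\dots,t_*$ in turn, answer yes if a computed entry has modulus above $2$. Until this happens, the entrywise error satisfies $e_{t+1}\le5De_t+2^{-b}$ as long as $e_t\le1$. With $b=\lceil t_*\log_2(6D)\rceil$ it stays at most $1$, so the answer is correct. Each entry is evaluated by a recursion of depth at most $t_*$, with polynomial space at each level.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

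\begin{proof}
\emph{Step 1: a queue machine.}
Take a deterministic one-tape machine deciding $\mathcal L$ in linear space. On acceptance, let it erase its tape, after which the head disappears. On rejection, let it stay in place forever. Choose $\ell=\Theta(|w|)$ large enough for the following. Each configuration is a word of length $\ell+1$ over a fixed alphabet, with the state recorded in the scanned cell and with blank first and last letters. Moreover, the configuration is constant from time $2^{\ell-2}$ on.

Concatenate the successive configurations into a sequence $g_0g_1\cdots$, and let $g_{-2},g_{-1}$ be blank. Each cell is a fixed function $\varphi$ of three cells of the previous configuration, so
\[
g_{t+\ell}=\varphi(g_{t-2},g_{t-1},g_t),\qquad t\ge0 .
\]
This is a machine with finite state $(g_{t-2},g_{t-1})$ and a queue $g_t\cdots g_{t+\ell-1}$. At each step it removes the first letter and appends one. At time $\ell2^\ell$, the state and the queue cover a full period of the eventually periodic sequence. They are therefore entirely blank if and only if $w\in\mathcal L$.

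\emph{Step 2: a clock.}
Add to each letter a marker bit and a counter bit, and add a carry bit to the state. If the letter read is marked and the carry is $1$, the machine halts. Otherwise it adds the marker bit, the counter bit and the carry. The low bit of this sum is the counter bit of the appended letter, and the high bit is the new carry. The marker bit is copied.

View the queue as a cyclic tape, on which markers never move. The counter bits from one marker up to the next form a binary number. It increases by one at each pass, and the machine halts when it overflows. Hence \emph{the machine halts from every configuration that has a marker}.

Let $\xi_0$ be the initial configuration of Step 1, with only the first letter marked and with all counter bits and the carry equal to $0$. From $\xi_0$, the machine halts at time exactly $\ell2^\ell$. Let $\xi_1$ be the blank configuration with only the first letter marked, all counter bits $0$ and carry $1$. It is a halting configuration, and the run from $\xi_0$ ends at $\xi_1$ if and only if $w\in\mathcal L$.

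\emph{Step 3: a map on the integers.}
Fix an odd base $b$ and encode the letters by distinct digits in $\{1,\dots,b-2\}$, odd for marked letters and even for the others. The queue $a_0\cdots a_{\ell-1}$ becomes $y=\sum a_ib^i$, which is odd exactly when the number of markers is odd. For a state $q$ and any $y\in\Zbb$, set
\[
F(q,y)=(q',y'),\qquad y'=\lfloor y/b\rfloor+a'b^{\ell-1},
\]
provided that $y$ is odd, $a=y\bmod b$ is a letter, and the machine has a transition $(q,a)\to(q',a')$. Otherwise $F(q,y)$ is undefined. On configurations with an odd number of markers, $F$ is one step of the machine.

We claim that $F$ has no periodic orbit. The conditions $y\ge0$ and $y<b^\ell$ are each preserved by $F$. Also $y'>y$ if $y<0$, and $y'<y$ if $y\ge b^\ell$. So a periodic orbit stays in $[0,b^\ell)$. The $\ell$ digits of one of its points are read during the next $\ell$ steps, so they are letters. One of them is marked since $y$ is odd. This contradicts Step 2.

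In a graph with out-degree at most one, every undirected cycle is a directed cycle, and every component has at most one vertex of out-degree zero. The edges $\{\xi,F(\xi)\}$ thus form a forest, in which $\xi_0$ and $\xi_1$ are connected if and only if $w\in\mathcal L$.

\emph{Step 4: a union of lines.}
Number the states $1,\dots,m_1$ and the transitions $1,\dots,m_2$. Let $n_1=2m_1+1$, and let $n_2>2(m_2+1)$ be a prime not dividing $2bn_1$. Represent $(q,y)$ by the vertex $v=n_1y+q$.

The transition number $e$, say $(q,a)\to(q',a')$, applies exactly to $y=2b\tau+y_e$ with $\tau\in\Zbb$, where $y_e$ is the odd element of $\{a,a+b\}$. It gives $y'=2\tau+\lfloor y_e/b\rfloor+a'b^{\ell-1}$. Subdivide this edge by the vertex $u=n_2\tau+e$. The resulting edges are the points
\[
(n_2\tau+e,\ 2bn_1\tau+\alpha_e),\qquad(n_2\tau+e,\ 2n_1\tau+\alpha'_e),\qquad\tau\in\Zbb,
\]
for explicit integers $\alpha_e,\alpha'_e=O(b^\ell)$. Since $n_2$ is coprime to $2bn_1$, each of these two families is the full set of integer zeros of an affine form with integer coefficients.

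Let $v_0,v_1$ represent $\xi_0,\xi_1$, and let $u_*=n_2b^\ell+m_2+1$. Define $P_0$ as the product of the $2m_2$ affine forms and of $(u-u_*)^2+(v-v_i)^2$ for $i=0,1$. Its integer zeros form the subdivided forest, together with a new path of length two from $\xi_0$ to $\xi_1$. This graph has a cycle if and only if $w\in\mathcal L$. Along the cycle we have $b^{\ell-1}\le y<b^\ell$, so its coordinates are positive and of order $b^\ell$.

Finally, put $P(u,v)=P_0(u,v)P_0(-u,-v)$ and $\nu=4m_2+8$. The zero set of $P_0$ and its negative use disjoint residues of $u$ modulo $n_2$ and of $v$ modulo $n_1$. So $Z$ consists of two vertex-disjoint copies of the same graph. No factor of $P$ vanishes on a whole row or column, so each row and column has at most $\nu$ zeros. The remaining bounds hold with $R=b^{O(\ell)}$ when $\ell$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forest}}

\begin{proof}
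Let $L=1152\,\nu M^2$, so that $J=L^2$, and let $D^2$ be the sum of $|X|^2$ over $[-J,J]^2\setminus Z$. Fix $(u_0,v_0)\in Z\cap[-L,L]^2$. Delete this edge from the finite forest $Z\cap[-L,L]^2$, and let $U,V$ be the two vertex classes of the component of $u_0$. Then $v_0\notin V$. Each row and column of $X$ is absolutely summable with sum zero, so
\[
\sum_{u,v}\big(\mathbf 1_U(u)-\mathbf 1_V(v)\big)X(u,v)=0 .
\]
The coefficient is $1$ at $(u_0,v_0)$. It is $0$ at the other points of $Z\cap[-L,L]^2$, and $0$ when $\min(|u|,|v|)>L$. Every remaining point lies in one of three sets:
\begin{itemize}
\item $[-J,J]^2\setminus Z$, where $\sum|X|\le3JD$;
\item $Z\setminus[-L,L]^2$, where $\sum1/\rho\le4\nu/L$;
\item the points with $\min(|u|,|v|)\le L$ and $\max(|u|,|v|)>J$, where $\sum1/\rho\le4(2L+1)/J\le12/L$.
\end{itemize}
The Cauchy--Schwarz inequality gives $|X(u_0,v_0)|\le3JD+4\sqrt{\nu/L}\,\norm{X}_\rho$. This also holds trivially at the points of $[-L,L]^2\setminus Z$.

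At most $18M$ points have $\rho<2M$, and they lie in $[-L,L]^2$. The other points contribute at most $\frac12\norm{X}_\rho^2$ to $M\norm{X}^2$. Therefore
\[
M\norm{X}^2\le\tfrac12\norm{X}_\rho^2+18M^2\Big(18J^2D^2+\frac{32\nu}{L}\norm{X}_\rho^2\Big)\le\norm{X}_\rho^2+J^3D^2 . \qedhere
\]
\end{proof}

\subsection{Tools for the reductions}

Membership in Theorems~\ref{thm:main}--\ref{thm:circ} follows from Theorem~\ref{thm:member}. For PSPACE-hardness, we apply Theorem~\ref{thm:curve} to the true quantified Boolean formulas, which form a PSPACE-complete language decidable in linear space \cite{sm}. Below, $C$ denotes constants that depend only on $\nu$. Since $R$ can be increased, we assume that it is large compared with these constants.

\begin{lemma}\label{lem:filter}
Let $H$ be a $c\times c$ Hermitian symbol of degree $r$, with $c$ and $r$ fixed, whose coefficients can be approximated in polynomial time. Let $B\ge\norm{H}_\infty$ be an integer, $B\ge2$. One can compute in polynomial time a rational filter of size $2r+1$, with $2c$ channels, $O(\log B)$-bit weights and symmetric $T_n$, such that
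\[
\Big|\sigma_1(T_n)-1+\frac{\lambda_{\min}(T_n(H))}{B}\Big|\le\frac1{2B}.
\]
The same holds for $C_n$. If $H$ has real coefficients, $c$ channels suffice.
\end{lemma}

\begin{proof}
The matrix $T_n(I-H/B)$ is positive semidefinite, so its norm is $1-\lambda_{\min}(T_n(H))/B$. Replacing complex weights by real $2\times2$ blocks preserves the norm and gives a symmetric matrix. Round each weight within $1/(4ck^2B)$, treating mirror weights identically. This changes the norm by at most $1/(2B)$. The argument for $C_n$ is the same.
\end{proof}

As a substitute for the frequency $u$, we use the symbols of degree one
\[
d(u)=\frac{\omega^u-1}{\omega-1},\qquad\tilde d(u)=\frac{\omega^u-\omega^{-u}}{\omega-\omega^{-1}} .
\]
An expression in $d$, $\bar d$ and $\tilde d$ is identified with the symbol obtained by writing $z_1$ for $\omega^u$ and $z_2$ for $\omega^v$. For $u\in I_N$,
\begin{equation}\label{eq:d}
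|u|/2\le|d(u)|\le|u|,\qquad|d(u)-u|\le2\pi u^2/N .
\end{equation}
The lower bound follows from $|d(u)|=|\sin(\pi u/N)|/\sin(\pi/N)$. The upper bounds hold because $d(u)$ is, up to the sign of $u$, a sum of $|u|$ powers $\omega^j$ with $|j|\le|u|$. They hold for $\tilde d$ for the same reason. Consequently, for $u,v\in I_N$ with $|u|,|v|\le W$ and $W\ge1$,
\begin{equation}\label{eq:P}
|P(d(u),d(v))-P(u,v)|\le CRW^{2\nu+1}/N,
\end{equation}
and likewise for $\tilde d$. Arrays on $I_N^2$ are extended by zero to $\Zbb^2$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $M=R^{4\nu+5}$, let $J$ be as in Theorem~\ref{thm:forest}, and let $A=J^{4\nu+4}$. Take any $n\ge J^{2\nu+3}$ and set $N=n+1$.

\emph{Step 1: a gadget in one variable.}
Let $\chi(u)=|d(u)|^2+|d(u)-1|^2-1$. Since $d(0)=0$ and $d(1)=1$, we have $\chi(0)=\chi(1)=0$. Distinct $N$-th roots of unity are at distance at least $|\omega-1|$, so $\chi(u)\ge1$ at all other $u\in I_N$. For $y=(y_{i,\epsilon})$ with $0\le i\le\nu$ and $\epsilon\in\{0,1\}$, define a Hermitian matrix $Q_u$ by
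\[
y^*Q_uy=|y_{0,1}|^2+\chi(u)\sum_{i=0}^{\nu}|y_{i,1}|^2+\sum_{i=0}^{\nu-1}\big|y_{i+1,0}+d(u)\,(y_{i+1,1}-y_{i,0}-y_{i,1})\big|^2 .
\]
This is a symbol of degree one, and $Q_u\succeq0$ for every $u\in I_N$. It has the following two properties.

\emph{Encoding.} Let $e_0,e_1$ be the unit arrays at $u=0,1$. For $x:I_N\to\Cbb$, put
\[
\Theta_0x=x-\Big(\sum_ux(u)\Big)e_1,\qquad\Theta_1x=\Big(\sum_ux(u)\Big)(e_1-e_0).
\]
Both arrays have sum zero. With pointwise products, $\Theta_0x+d\,\Theta_1x=x$ and $d\,(\Theta_0x+\Theta_1x)=d\,x$. Hence, if $x$ has sum zero, the arrays $y_{i,\epsilon}=\Theta_\epsilon(d^ix)$ satisfy $y_{0,0}=x$ and
\begin{equation}\label{eq:enc}
Q_u\,y(u)=0\qquad\text{for all }u\in I_N .
\end{equation}

\emph{Decoding.} Define linear maps into $\Cbb^{\nu+1}$ by
\[
(\Pi_uy)_i=y_{i,0}+\mathbf 1_{u=1}\,y_{i,1},\qquad(V_uy)_i=d(u)^i\,y_{0,0}.
\]
Let $|u|\le J$ and $\theta=(y^*Q_uy)^{1/2}$. Then $|(\Pi_uy)_0-y_{0,0}|\le\theta$ and
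\[
|(\Pi_uy)_{i+1}-d(u)(\Pi_uy)_i|\le3J\theta .
\]
Indeed, for $u\in\{0,1\}$ the left side is exactly a residual in the last sum defining $Q_u$. For other $u$, it differs from that residual by at most $J(|y_{i+1,1}|+|y_{i,1}|)\le2J\theta$. By induction, $|(\Pi_uy-V_uy)_i|\le(4J)^i\theta$, so
\begin{equation}\label{eq:dec}
(\Pi_u-V_u)^*(\Pi_u-V_u)\preceq CJ^{2\nu}Q_u .
\end{equation}

\emph{Step 2: the symbol.}
We use $4(\nu+1)^2$ complex channels $Y=(Y_{(i,\epsilon),(j,\epsilon')})$, and we write $X=Y_{(0,0),(0,0)}$. Let
\[
\pi_{\epsilon\epsilon'}(Y)=\sum_{i,j}p_{ij}Y_{(i,\epsilon),(j,\epsilon')},\qquad h(u,v)=1+4|d(u)|^2+4|d(v)|^2 .
\]
By \eqref{eq:d}, $h\ge\rho$ on $I_N^2$. Define the Hermitian forms
\begin{align*}
G_{u,v}(Y)&=Y^*(Q_u\otimes I+I\otimes Q_v)Y+\sum_{\epsilon,\epsilon'}|\pi_{\epsilon\epsilon'}(Y)|^2,\\
H_{u,v}(Y)&=A\,G_{u,v}(Y)+2h(u,v)\norm{Y}^2-M|X|^2 .
\end{align*}
Then $H$ is a symbol of degree one, and $G_{u,v}\ge0$ on $I_N^2$. For an array $Y$, write $\mathcal G(Y)=\sum G_{u,v}(Y(u,v))$, and define $\mathcal H(Y)$ in the same way. By Section~\ref{sec:flow}, $\lambda_{\min}(T_n(H))$ is the minimum of $\mathcal H(Y)/\norm{Y}^2$ over nonzero arrays that are balanced in every channel.

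\emph{Step 3: if $w\notin\mathcal L$, then $\lambda_{\min}\ge1$.}
Fix $|u|,|v|\le J$ and a channel vector $Y$. We have
\[
\Pi_u\otimes\Pi_v-V_u\otimes V_v=(\Pi_u-V_u)\otimes\Pi_v+V_u\otimes(\Pi_v-V_v),
\]
with $\sigma_1(\Pi_v)\le\sqrt2$ and $\sigma_1(V_u)\le CJ^\nu$. By \eqref{eq:dec},
\[
\norm{(\Pi_u\otimes\Pi_v)Y-(V_u\otimes V_v)Y}\le CJ^{2\nu}G_{u,v}(Y)^{1/2}.
\]
Pair both vectors with the coefficients $p_{ij}$. The first gives a sum of at most four of the $\pi_{\epsilon\epsilon'}(Y)$, and the second gives $P(d(u),d(v))X$. Thus
\[
|P(d(u),d(v))|\,|X|\le CRJ^{2\nu}G_{u,v}(Y)^{1/2}.
\]
If $(u,v)\notin Z$, then $|P(u,v)|\ge1$, so $|P(d(u),d(v))|\ge1/2$ by \eqref{eq:P}. Since $CR^2\le J$, we obtain $J^3|X|^2\le A\,G_{u,v}(Y)$ on $[-J,J]^2\setminus Z$.

For a balanced array $Y$, Theorem~\ref{thm:forest} now gives $M\norm{X}^2\le\norm{X}_\rho^2+A\,\mathcal G(Y)$. Therefore
\[
\mathcal H(Y)\ge\sum_{u,v}h(u,v)\norm{Y(u,v)}^2\ge\norm{Y}^2 .
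\]

\emph{Step 4: if $w\in\mathcal L$, then $\lambda_{\min}\le-1$.}
Let $X$ take alternating values $\pm1$ on the cycle of Theorem~\ref{thm:curve}, and $0$ elsewhere. It is balanced. Set
\[
Y_{(i,\epsilon),(j,\epsilon')}=(\Theta_\epsilon\otimes\Theta_{\epsilon'})\big(d(u)^id(v)^jX\big).
\]
Every channel is balanced and supported in $[-R,R]^2$, and $Y_{(0,0),(0,0)}=X$. A balanced array is a sum of tensor products of arrays with sum zero. By \eqref{eq:enc}, both $Q_u\otimes I$ and $I\otimes Q_v$ therefore annihilate $Y(u,v)$. Moreover,
\[
\pi_{\epsilon\epsilon'}(Y)=(\Theta_\epsilon\otimes\Theta_{\epsilon'})\big(P(d(u),d(v))X\big).
\]
On arrays supported in $[-R,R]^2$, the maps $\Theta_\epsilon\otimes\Theta_{\epsilon'}$ have norm at most $CR$. Since $P$ vanishes on the support of $X$, \eqref{eq:P} and \eqref{eq:d} give
\[
A\,\mathcal G(Y)\le\frac{CAR^{4\nu+6}}{N^2}\norm{X}^2\le\norm{X}^2,\qquad\sum_{u,v}h(u,v)\norm{Y(u,v)}^2\le CR^{4\nu+4}\norm{X}^2 .
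\]
Hence $\mathcal H(Y)+\norm{Y}^2\le(1+CR^{4\nu+4}-M)\norm{X}^2\le0$.

\emph{Step 5: the gap.}
On the whole unit circle we have $|d|\le N/2$. So $\norm{H}_\infty\le CAN^2\le B:=J^{4\nu+5}n^2$. Lemma~\ref{lem:filter} gives a $3\times3$ filter with $c_0=8(\nu+1)^2$ channels such that
\[
w\in\mathcal L\ \Rightarrow\ \sigma_1(T_n)\ge1+\frac1{2B},\qquad w\notin\mathcal L\ \Rightarrow\ \sigma_1(T_n)\le1-\frac1{2B}.
\]
Let $m_0=\lceil\log_2(2J^{4\nu+5})\rceil=O(|w|)$. Then $1/(2B)\ge n^{-2}2^{-m_0}$, and $m_0$ does not depend on $n$. Choosing $\log_2n=\lceil1/\delta\rceil m_0$ gives the gap $n^{-2-\delta}$. Choosing $\log_2n=m_0^{\lceil1/\delta\rceil}$ gives the gap $n^{-2}2^{-(\log_2n)^\delta}$. In both cases $n\ge J^{2\nu+3}$, $B\le n^3$, and $\log n$ is polynomial in $|w|$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:pde}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
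For large $n$, an estimator with relative error $n^{-2-\delta}$ solves $\LipT(n^{-2-\delta/2})$, which proves the first claim. The reduction above applies to every language decidable in linear space, with $\log n=O(|w|)$, which proves the second. In the third, the verifier places the complement of a PSPACE-complete language in NP, and PSPACE is closed under complement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pde}]
Repeat Steps 1--4 above with $I_N$ replaced by $\Zbb$ and $d(u)=u$. Now $\chi(u)=2u(u-1)$, and the error in \eqref{eq:P} is zero. The polynomial $H$ has integer coefficients, and its principal part is at least $8(u^2+v^2)I$.

A function in the Sobolev space $H_0^1$ of the square extends periodically. Its Fourier coefficients $Y$ have finite $\rho$-norm, they are balanced because its traces vanish, and its Rayleigh quotient is $\mathcal H(Y)/\norm{Y}^2$. So Step 3 applies. Conversely, the finite balanced array of Step 4 defines a trigonometric polynomial that vanishes on the boundary.
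\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Let $\mu=2\nu$, $r=2\mu+1$ and $M=R^{4\mu+5}$. Let $J$ be as in Theorem~\ref{thm:forest}, and set $A=J^{4\mu+4}$, $n=J^{2\mu+3}$ and $N=n+r$. Zero padding now imposes $r$ conditions on each row of $\hat x$. We use the $r-1$ frequencies in $S=\{\pm1,\dots,\pm\mu\}$ to absorb all but one.

\emph{Step 1: a change of variables.}
Let
\[
\Gamma(z)=\prod_{i\in S}\frac{z-\omega^i}{|\omega-1|},\qquad g(u)=|\Gamma(\omega^u)|=\prod_{i\in S}|d(u-i)| .
\]
For $x(z)=\sum_{s=1}^nx_sz^s$, the polynomial $\Gamma x$ has exponents in $[1,N-1]$. Its values at the points $\omega^u$ therefore sum to zero, and they vanish for $u\in S$. The map from $x$ to these values is injective, and such arrays form a space of dimension $N-1-2\mu=n$. So it is bijective. Taking tensor products,
\[
X(u,v)=\Gamma(\omega^u)\Gamma(\omega^v)\,\hat x(u,v)
\]
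is a bijection from $n\times n$ images to the balanced arrays that vanish when $u\in S$ or $v\in S$.

If $|\zeta|=1$ and $\deg p<N$, the coefficients of $p$ are partial sums, with unimodular weights, of those of $(z-\zeta)p$. So $\norm{p}\le N\norm{(z-\zeta)p}$ for the coefficient norm. As $|\omega-1|\le2\pi/N$, Parseval's identity gives
\begin{equation}\label{eq:cond}
\norm{X}\ge(2\pi)^{-4\mu}\norm{x}.
\end{equation}

\emph{Step 2: the symbol.}
Since $\mu$ is even, $S$ splits symmetrically into $\mu$ pairs $\{i,i+1\}$. At integers $u$,
\[
|d(u-i)|\,|d(u-i-1)|=\frac{\cos(\pi/N)-\cos\big(2\pi(u-i-\frac12)/N\big)}{2\sin^2(\pi/N)} .
\]
Thus $g$ agrees on $I_N$ with a real even symbol of degree $\mu$, which we also call $g$. Let $h(u)=1+4|d(u)|^2\ge1+u^2$. Since $|d(u-i)|\le|d(u)|+\mu$ for $i\in S$, there is an integer $C_1$ depending only on $\nu$ such that
\[
1\le g(u)\le C_1h(u)^\mu\qquad\text{for }u\in I_N\setminus S .
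\]
Define
\[
\Phi(u,v)=A\,P(\tilde d(u),\tilde d(v))^2+2C_1^2\big(h(u)h(v)\big)^{\mu+1}-M,\qquad f=g(u)g(v)\,\Phi(u,v).
\]
The symbol $f$ has degree $r$. It is real and invariant under $(u,v)\mapsto(-u,-v)$, so its coefficients are real. By \eqref{eq:embed},
\begin{equation}\label{eq:scalarform}
\langle x,T_n(f)x\rangle=\sum_{u,v\in I_N\setminus S}\frac{\Phi(u,v)}{g(u)g(v)}\,|X(u,v)|^2 .
\end{equation}

\emph{Step 3: the two cases.}
Suppose that $w\notin\mathcal L$. On $[-J,J]^2\setminus Z$ we have $P(\tilde d(u),\tilde d(v))^2\ge1/4$ by \eqref{eq:P}, and $g(u)g(v)\le CJ^{4\mu}$. The weight in \eqref{eq:scalarform} is therefore at least
\[
J^3\,\mathbf 1_{[-J,J]^2\setminus Z}+2\rho-M .
\]
By Theorem~\ref{thm:forest}, the form is at least $\norm{X}^2$.

Suppose that $w\in\mathcal L$. The cycle has coordinates above $\mu$, so its alternating array $X$ comes from an image $x$. On the cycle, \eqref{eq:P} gives $\Phi\le1+CR^{4\mu+4}-M\le-M/2$, while $g(u)g(v)\le CR^{4\mu}\le M/2$. So the form is at most $-\norm{X}^2$.

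By \eqref{eq:cond}, the symbol $H=7^{8\mu}f$ has $\lambda_{\min}(T_n(H))\ge1$ in the first case and $\lambda_{\min}(T_n(H))\le-1$ in the second. Finally $A,M,R\le n^2$, and $g,h,\tilde d$ are bounded by $n^C$ on the unit circle, so $\norm{H}_\infty\le n^C$. Lemma~\ref{lem:filter} concludes, with $k_0=8\nu+3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circ}}

\begin{proof}
Given integers $\alpha,\gamma\ge0$ and $\beta\ge1$ in binary, it is NP-complete to decide whether $u^2\equiv\alpha\pmod\beta$ has a solution with $0\le u\le\gamma$ \cite{ma}. Let $R=\alpha+\beta+\gamma+2$ and
\[
\Psi(U,V)=(\gamma^2+1)\big((U-\alpha)^2-\beta^2V\big)^2+U-\gamma^2-\tfrac12 .
\]
For integers $u,v$, we have $\Psi(u^2,v^2)\le-\frac12$ if $|u|\le\gamma$ and $u^2-\alpha=\pm\beta v$. Otherwise $\Psi(u^2,v^2)\ge\frac12$. Pairs of the first kind lie in the window $|u|,|v|\le2R^2$.

Take $N=n$ and $f=\Psi(|d(u)|^2,|d(v)|^2)$, a real even symbol of degree $4$. If $\Psi(U,V)<\frac14$ with $U,V\ge0$, then $U<\gamma^2+1$ and $V<(U-\alpha)^2+1$. By \eqref{eq:d}, it follows that $f\ge\frac14$ at all frequencies outside the window. Inside the window, \eqref{eq:d} gives $|f-\Psi(u^2,v^2)|\le R^{O(1)}/n$. This is at most $\frac14$ when $n$ is a large fixed power of $R$.

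Therefore $\lambda_{\min}(C_n(4f))\le-1$ if the congruence has a solution, and $\lambda_{\min}(C_n(4f))\ge1$ otherwise. Since $\norm{f}_\infty\le n^{O(1)}$, Lemma~\ref{lem:filter} concludes.
\end{proof}

\end{document}
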